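# The cost of ambiguous tokens in disjunction-free qualitative timeline-based planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In qualitative timeline-based planning, strategies can be synthesized on a deterministic finite automaton (DFA) recognizing the solution plans. Della Monica, Montanari, and Sala obtain singly exponential DFAs for *eager* problems, whose rules have neither disjunctions nor ambiguous tokens, and they ask whether the second restriction is needed. We determine how much it saves. Consider disjunction-free problems with $n$ symbols and at most $k$ ambiguous tokens per rule. For $4\le k\le\operatorname{polylog} n$, the worst-case size of the minimal DFA is $2^{\Theta(nk\log\log k/\log k)}$, against $2^{\Theta(n)}$ for eager problems. For all $4\le k\le n$, the upper bound still holds and the exponent is at least $nk/2^{O(\sqrt{\log k})}$. When $k$ is unrestricted, no synthesis method avoids the blowup. In games with controllable durations and no domain rules, one non-eager disjunction-free rule raises both the solving time and the size of controllers from $2^{O(n)}$ to $2^{n^{2-o(1)}}$. These bounds need no complexity assumption.

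## 1. Introduction

Timeline-based planning goes back to the scheduling of space missions [Mus94]. A system is described by state variables, whose evolutions are sequences of labeled intervals called tokens, and by synchronization rules relating their endpoints [COU16]. Plan existence is EXPSPACE-complete [GMCO17]. Against an adversarial environment, strategy existence is 2EXPTIME-complete [GMO+20], and controllers can be extracted from a doubly exponential DFA [AGG+23].

*Qualitative* rules constrain only the order of endpoints. They bring plan existence down to PSPACE, by means of nondeterministic automata of exponential size [DGLM20]. To obtain deterministic ones, Della Monica, Montanari, and Sala [DMS25], revising [ADG+24], study the *eager* fragment. It forbids disjunctions, and it forbids *ambiguous* tokens, which a greedy procedure may match too early. They build a singly exponential DFA, with an estimate of $2^{O(n^2)}$ states for one rule of size $n$. They also prove that disjunctions rule out singly exponential automata. They leave open whether the ban on ambiguous tokens is necessary, and whether the fragment is maximal. We know of no earlier lower bound that isolates the effect of ambiguity.

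In this paper, we measure that effect. Let $E(n,k)$ be the logarithm of the largest minimal DFA of a disjunction-free problem with at most $n$ symbols and at most $k$ ambiguous tokens per rule. We prove the following bounds (Theorems 4.2, 4.4, and 5.3).

| Ambiguous tokens per rule | $E(n,k)$ |
|---|---|
| $k$ constant, including the eager case $k=0$ | $\Theta(n)$ |
| $4\le k\le(\log n)^c$, with $c$ constant | $\Theta(nk\log\log k/\log k)$ |
| $4\le k\le n$ | between $nk/2^{O(\sqrt{\log k})}$ and $O(nk\log\log k/\log k)$ |

The lower bounds use two-valued variables and a single triggerless rule. They show that allowing $k(n)$ ambiguous tokens per rule preserves automata of size $2^{O(n)}$ exactly when $k(n)$ is bounded. Thus a restriction on ambiguity is necessary for size $2^{O(n)}$, and even for size $2^{O(n^{2-\varepsilon})}$. It is not necessary for size $2^{\operatorname{poly}(n)}$, which is the meaning of "exponential" in [DMS25].

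Large automata do not by themselves make synthesis hard. We therefore also show that one disjunction-free rule of size $n$ can serve as a rewritable memory of $n^{2-o(1)}$ bits. This gives lower bounds of $2^{n^{2-o(1)}}$ on the size of controllers and on the running time of every algorithm for strategy existence (Theorems 6.2 and 6.3).

Some ingredients come from earlier work. Our upper bound extends the earliest witnesses and linearly ordered viewpoints of [DMS25]. It uses the closure of monotone constraints under minimum and maximum [JC95], and a split between near and far vertices as in distance labeling [ADKP16]. Our first lower bound accepts an exponentially large index set in exchange for constant density, a trade-off familiar from coded caching [MN14]. The second uses a variant of the layered graph of Kosowski, Uznański, and Viennot [KUV19], whose paths are unique by Behrend's convexity argument [Beh46]. We add an order in which these paths can be written in time without interfering.

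After the background in Section 2, Section 3 turns acyclic graphs into planning problems. Sections 4 and 5 prove the lower and upper bounds on automata, Section 6 deals with synthesis, and Section 7 concludes. A counting argument is deferred to Appendix A.

## 2. Background

We recall the setting of [DMS25], restricted to qualitative disjunction-free rules. Logarithms are in base 2.

### 2.1. Timeline-based planning

A *state variable* $x$ has a finite set $V_x$ of values and a transition function $T_x:V_x\to2^{V_x}$. A *timeline* for $x$ partitions an interval $[0,h)$ into nonempty intervals with integer endpoints, called *tokens*. Each token has a value, and a token of value $v$ can only be followed by one with a value in $T_x(v)$. A *plan* has one timeline per variable, all with the same *horizon* $h$.

**Definition 2.1 (Rules and problems).** A *rule* has one of the forms
$$a_0[x_0=v_0]\to\exists a_1[x_1=v_1]\dots a_m[x_m=v_m].\ \mathcal C,\qquad \top\to\exists a_1[x_1=v_1]\dots a_m[x_m=v_m].\ \mathcal C.$$
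The $a_i$ are *names*, and $a_0$ is the *trigger*. The *terms* $\mathsf s(a)$ and $\mathsf e(a)$ denote the start and the end of $a$. The clause $\mathcal C$ is a conjunction of *atoms* $t\le t'$ and $t<t'$ between terms.

A *witness* assigns to each name a token of the required variable and value, so that $\mathcal C$ holds. A plan satisfies a rule of the first form if every token of $x_0$ with value $v_0$ is assigned to $a_0$ by some witness. It satisfies a rule of the second, *triggerless*, form if there is a witness. A *problem* is a set of variables together with a set of rules. Its *solutions* are the plans that satisfy every rule.

### 2.2. Ambiguous tokens

The *closure* $\hat{\mathcal C}$ is generated by $\mathcal C$, the atoms $t\le t$ for terms occurring in $\mathcal C$, and the atoms $\mathsf s(a)<\mathsf e(a)$ whose two terms both occur in $\mathcal C$. It is closed under weakening $<$ to $\le$ and under transitivity, with a strict conclusion when a premise is strict.

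**Definition 2.2.** A name $a$ other than the trigger is:

- *anchored* if $\hat{\mathcal C}$ contains $\mathsf s(a)\le t$ and $t\le\mathsf s(a)$ for an endpoint $t$ of the trigger;
- *left-free* if $(\mathsf s(a)\le t)\in\hat{\mathcal C}$ implies $(\mathsf e(a)\le t)\in\hat{\mathcal C}$, for all $t\notin\{\mathsf s(a),\mathsf e(a)\}$;
- *right-free* if $(t\le\mathsf e(a))\in\hat{\mathcal C}$ implies $(t\le\mathsf s(a))\in\hat{\mathcal C}$, for all $t\notin\{\mathsf s(a),\mathsf e(a)\}$;
- *ambiguous* if it is none of these.

A rule or problem is *eager* if it has no ambiguous name.

The first three conditions negate (A1), (A2), and (B) of [DMS25, Definition 3.1], so this is the same notion of ambiguity.

### 2.3. Words and sizes

A plan of horizon $h$ is encoded by a word of length $h$. The letter at position $i$ lists the variables that start a token at time $i$, with their old and new values. The last tokens end at time $h$. We write $\mathcal L(P)$ for the set of encodings of solutions of $P$.

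The *size* of a problem is its total number of values, value transitions, names, and atoms. A problem of size $n$ can be written with $O(n\log n)$ bits. The function $E(n,k)$ refers to this size and to the number of states of the minimal DFA for $\mathcal L(P)$. We put
$$\rho(k)=\frac{k\log\log k}{\log k}\quad(k\ge4),\qquad \rho(k)=1\quad(k<4).$$

Consider $m$ variables with values $\mathit{off},\mathit{on}$ and unrestricted transitions, and the eager rule $\top\to\exists a_1[x_1=\mathit{on}]\dots a_m[x_m=\mathit{on}]$ with an empty clause. A DFA must remember which variables have been on. Hence, for large $n$,
$$E(n,k)\ge E(n,0)=\Omega(n).\tag{1}$$

## 3. From networks to planning problems

In this section, we define the rule behind our lower bounds. The last letters of a plan will select a token from which the matching has to start. An automaton must therefore keep the outcome of the matching for every possible selection.

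A *network* $N$ is a directed acyclic graph $(U,A)$ with a set $I\subseteq U$ of *inputs*, which have no incoming arcs. A *sink* is a node outside $I$ with no outgoing arcs. The *signals* of $N$ are its nodes, a symbol $\hat\imath$ for each $i\in I$, and a symbol $\mathit{stop}$.

The problem $P_N$ has a variable $x_\gamma$ for each signal $\gamma$, with values $\mathit{off},\mathit{on}$ and $T(\mathit{off})=T(\mathit{on})=\{\mathit{on}\}$. We say that $\gamma$ *fires* when a token of $x_\gamma$ with value $\mathit{on}$ starts. A plan can thus be written as a sequence of sets of firing signals.

The only rule $\mathcal R_N$ is triggerless. It has a name $a_\gamma[x_\gamma=\mathit{on}]$ for every signal, and its clause is
$$\bigwedge_{(u,u')\in A}\mathsf s(a_u)\le\mathsf s(a_{u'})\ \wedge\ \bigwedge_{i\in I}\bigl(\mathsf s(a_{\hat\imath})\le\mathsf e(a_i)\wedge\mathsf s(a_{\mathit{stop}})\le\mathsf e(a_{\hat\imath})\bigr).$$
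The size of $P_N$ is $O(|U|+|A|)$. A name whose end does not occur in the clause is right-free, so at most $2|I|$ names are ambiguous.

**Definition 3.1 (Timetables).** A *timetable* is a finite sequence $w$ of subsets of $U$. Let $i$ be an input that fires in $w$. A path $i,u_1,\dots,u_m$ is *feasible* if there are positions $j_0\le j_1\le\dots\le j_m$ of $w$ such that $j_0$ is the last firing of $i$ and each $u_l$ fires at $j_l$. The pair $(i,u)$ is *good* if every path from $i$ to $u$ is feasible.

Let $\alpha$ be the set of all signals except $\mathit{stop}$. For an input $i$ and a sink $z$, let $\operatorname{query}(i,z)$ be the three-letter sequence
$$\{\hat\imath\},\quad U\setminus(I\cup\{z\}),\quad\{\mathit{stop}\}.$$

**Lemma 3.2.** Let $w$ be a timetable.

1. The plan $\alpha\,w\,\{\mathit{stop}\}$ is a solution of $P_N$.
2. If $i$ fires in $w$, then $\alpha\,w\operatorname{query}(i,z)$ is a solution if and only if $(i,z)$ is good in $w$.

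*Proof.* For the first item, give each name the first token of its variable with value $\mathit{on}$.

For the second, suppose that there is a witness. The first token of $x_{\hat\imath}$ ends before $\mathit{stop}$ fires, so $a_{\hat\imath}$ starts in the query. Every token of $x_i$ but the last ends before the query, so $a_i$ is the last one. Along any path from $i$ to $z$, the starts of the assigned tokens are nondecreasing. They all lie in $w$, since $z$ does not fire in the query. Hence the path is feasible.

Conversely, suppose that $(i,z)$ is good. Give $a_i$ and $a_{\hat\imath}$ their last tokens. For a node $u\ne i$ reachable from $i$, distinguish two cases.

- If $(i,u)$ is good, take for each path from $i$ to $u$ the least possible final position $j_m$. Start $a_u$ at the maximum of these positions.
- Otherwise $u\ne z$, and we start $a_u$ at the second letter of the query.

Every other name gets its first token with value $\mathit{on}$. The atoms indexed by $I$ hold. The atom of an arc $(u,u')$ clearly holds if $u=i$, if $u$ is not reachable from $i$, or if $(i,u')$ is not good. In the remaining case, every path from $i$ to $u$ extends to a feasible path to $u'$. So $(i,u)$ is good and $\mathsf s(a_u)\le\mathsf s(a_{u'})$. ∎

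**Corollary 3.3.** Let $W$ be a set of timetables, each firing all inputs. Suppose that any two of them disagree on whether $(i,z)$ is good, for some input $i$ and sink $z$. Then every DFA for $\mathcal L(P_N)$ has at least $|W|$ states.

*Proof.* All prefixes $\alpha w$ end with the same values, so a query is encoded by the same letters after each of them. By Lemma 3.2, queries distinguish these prefixes pairwise. ∎

## 4. Instances that require large automata

We now build two families of networks to which Corollary 3.3 applies.

### 4.1. Polylogarithmically many ambiguous tokens

The first network has $K$ inputs and many special nodes, called hubs. For fixed $d$ below, each hub stores $\Omega(K)$ numbers between $1$ and $\log K$ in its firing times. The difficulty is to make all these numbers readable with only $O(\log K)$ arcs per hub.

Fix $d\ge1$ and a power of two $q\ge4$. Put
$$Q=\{0,\dots,q-1\}^d,\qquad Q^+=\{q/2,\dots,q-1\}^d,\qquad K=q^d,\qquad \ell=\log K,\qquad H=\ell-d.$$
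Let $\Gamma$ be the group of the $(q!)^d$ permutations of $Q$ that act separately on each coordinate. Choose boxes
$$\{0\}=C_0\subset C_1\subset\dots\subset C_H=\{0,\dots,q/2-1\}^d,$$
each obtained from the previous one by doubling one side. For $t\in Q$, let $t\bmod C_h$ be obtained by reducing each coordinate modulo the corresponding side of $C_h$.

Write $\oplus$ for bitwise exclusive or, and take differences coordinatewise modulo $q$. Define
$$\sigma_{t,\xi}(p)=t-\bigl((t-p)\oplus\xi\bigr),\qquad G_{h,t}=\{\sigma_{t,\xi}:\xi\in C_h\}.$$
We need three properties.

- **(G1)** $G_{h,t}$ is a subgroup of $\Gamma$ of order $2^h$. Indeed, it is the action of $(C_h,\oplus)$ conjugated by the involution $p\mapsto t-p$.
- **(G2)** $G_{h,t}$ depends only on $h$ and $t\bmod C_h$. Indeed, adding multiples of the sides of $C_h$ commutes with $\oplus\,\xi$ for $\xi\in C_h$.
- **(G3)** If $t\in Q^+$ and $\sigma\in G_{H,t}$ is not the identity, then $\sigma(t)$ is lexicographically smaller than $t$. Indeed, $\sigma_{t,\xi}(t)=t-\xi$, and no coordinate wraps around.

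**The network.** The inputs are the elements $x\in Q$. For $x,t\in Q$ there is a *gate* $\langle x,t\rangle$, with an arc from $x$. For $y\in\Gamma$ there is a *collector*, with arcs from the gates $\langle x,y(x)\rangle$, $x\in Q$. These nodes are shared by $r\ge K$ copies of the following graph.

For $0\le h\le H$, the nodes of level $h$ are the triples
$$[h,t,y]=(h,\ t\bmod C_h,\ G_{h,t}\,y),\qquad t\in Q,\ y\in\Gamma,$$
where $G_{h,t}\,y=\{\sigma\circ y:\sigma\in G_{h,t}\}$. The arcs are $[h,t,y]\to[h+1,t,y]$. A node of level 0 depends only on $y$. We call it the *hub* of $y$, and give it an arc from the collector of $y$. Finally, each node of level $H$ has arcs to $\ell$ private sinks, numbered $1,\dots,\ell$.

By (G1) and (G2), each level has $2^h\cdot|\Gamma|/2^h=|\Gamma|$ nodes. The predecessors of $[h+1,t,y]$ are the nodes $[h,t,y']$ with $y'\in G_{h+1,t}\,y$, and there are exactly two of them. By induction, the hubs that reach $[H,t,y]$ are those of the permutations in $G_{H,t}\,y$. Each node of level $H$ has the form $[H,t,y]$ for exactly one $t\in Q^+$.

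**Proposition 4.1.** The problem $P_N$ of this network has size $O(r|\Gamma|\log K)$ and at most $2K$ ambiguous names. Every DFA for it has at least $\ell^{\,r|\Gamma|K/2^d}$ states.

*Proof.* The network has $O(K^2+K|\Gamma|+r|\Gamma|\ell)$ nodes and arcs, and $K\le\min(r,|\Gamma|)$. This gives the size bound.

Choose a number $D(u,t)\in\{1,\dots,\ell\}$ for each of the $r|\Gamma|$ hubs $u$ and each of the $K/2^d$ vectors $t\in Q^+$. Put $D(u,t)=1$ for $t\notin Q^+$. The timetable $w_D$ begins with the letter $I$. It continues with one position for each $(t,j)\in Q\times\{1,\dots,\ell\}$, in lexicographic order. At these positions:

- the gate $\langle x,t\rangle$ fires only at $(t,1)$;
- the hub $u$ fires exactly at the positions $(t,D(u,t))$, $t\in Q$;
- the $j$th sink of $[H,t,y]$, where $t\in Q^+$, fires only at $(t,j)$;
- collectors and nodes of levels $1,\dots,H$ always fire, and inputs never do.

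We recover $D$ from the good pairs. Let $u$ be the hub of $y$ in some copy, let $t\in Q^+$, and put $x=y^{-1}(t)$. Let $z$ be the $j$th sink of $[H,t,y]$ in that copy.

A path from $x$ to $z$ passes through the hub $u'$ of $\sigma\circ y$ for some $\sigma\in G_{H,t}$, and every such $\sigma$ occurs. The gate on this path is $\langle x,t'\rangle$, where $t'=\sigma(y(x))=\sigma(t)$. The path is therefore feasible exactly when
$$(t',D(u',t'))\le(t,j).$$
If $\sigma$ is not the identity, this holds by (G3). If $\sigma$ is the identity, it says that $D(u,t)\le j$. Hence $(x,z)$ is good if and only if $D(u,t)\le j$.

Distinct choices of $D$ thus give distinct sets of good pairs, and Corollary 3.3 applies. ∎

**Theorem 4.2.** For every integer $c\ge1$ there is $\varepsilon>0$ such that $E(n,k)\ge\varepsilon\,n\rho(k)$ for all sufficiently large $n$ and all $k\le(\log n)^c$.

*Proof.* Put $d=2c$. If $k<2\cdot4^d$, use (1). Otherwise let $q$ be the largest power of two with $2q^d\le k$. Then $k/2^{d+1}<K\le k/2$ and $q\le\sqrt{\log n}$, so $K|\Gamma|\log K=n^{o(1)}$.

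The largest $r$ for which the size is at most $n$ therefore satisfies $r\ge K$ and $r|\Gamma|=\Omega(n/\log K)$. Proposition 4.1 gives
$$E(n,k)=\Omega\Bigl(\frac n{\log K}\cdot\frac K{2^d}\cdot\log\log K\Bigr).\qquad∎$$

### 4.2. Arbitrarily many ambiguous tokens

The previous network is much larger than its set of inputs. The next one has almost linear size.

Fix $d\ge1$, and now put $q=2^d$, $Q=\{0,\dots,q-1\}^d$, and $K=|Q|=2^{d^2}$. For $1\le i\le2d$, let $i^*=\min(i,2d+1-i)$. The network $N_d$ has inputs $(0,x,0,0)$ for $x\in Q$. Its other nodes are the tuples
$$(i,p,\omega,\delta),\qquad 1\le i\le2d,\quad p\in\{0,\dots,3q-1\}^d,\quad0\le\omega<2dq^2,\quad0\le\delta<q.$$
Writing $\mathbf e_j$ for the $j$th unit vector, it has an arc
$$(i-1,p,\omega,\delta')\to(i,\ p+\delta\mathbf e_{i^*},\ \omega+\delta^2,\ \delta)$$
whenever both tuples are nodes. There are $K2^{O(d)}$ nodes and arcs.

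For $v,x\in Q$, let $\pi(v,x)$ be the path that starts at $(0,x,0,0)$ and uses $\delta=v_{i^*}$ at step $i$. It ends at the sink $(2d,x+2v,2\|v\|^2,v_1)$. List these paths as $\pi_1,\dots,\pi_{K^2}$, in lexicographic order of $(v,x)$.

To *write* a path is to fire its $2d$ non-input nodes one at a time, in order. For $X\subseteq\{1,\dots,K^2\}$, the timetable $w_X$ fires all inputs and then writes the paths $\pi_j$, $j\in X$, in increasing order.

**Proposition 4.3.** The endpoints of $\pi_j$ form a good pair in $w_X$ if and only if $j\in X$.

*Proof.* Let $\pi_j=\pi(v,x)$. Consider any path with the same endpoints, and let $u,u'$ be the displacements of its two halves. Then $u+u'=2v$ and $\|u\|^2+\|u'\|^2=2\|v\|^2$. The parallelogram law gives $u=u'=v$. So $\pi_j$ is the only path between its endpoints. It is feasible if $j\in X$.

Conversely, suppose that it is feasible. Say that the chosen firing of its node in layer $i$ occurs while $\pi(v^i,x^i)$ is written. Then $v^1\le\dots\le v^{2d}$ lexicographically. The last component of that node gives $v^i_{i^*}=v_{i^*}$.

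We show by induction on $l\le d$ that $v^l,\dots,v^{2d+1-l}$ agree with $v$ in their first $l$ coordinates. They agree with $v$ in the first $l-1$ coordinates, so their $l$th coordinates are nondecreasing. The first and the last of these equal $v_l$, and hence all do.

In particular $v^d=v$. The position of the node in layer $d$ gives $x^d+v=x+v$. Thus $\pi(v,x)$ itself was written. ∎

**Theorem 4.4.** For all sufficiently large $n$ and all $2\le k\le n$, we have $E(n,k)\ge nk/2^{O(\sqrt{\log k})}$.

*Proof.* Take $r$ copies of $N_d$ that share their inputs. The problem has at most $2K$ ambiguous names and size at most $rK2^{c_0d}$, for a constant $c_0\ge1$. Fire the inputs once, and then write an arbitrary set of paths in each copy. By Proposition 4.3 and Corollary 3.3, a DFA needs $2^{rK^2}$ states.

Choose the largest $d$ with $K2^{c_0d}\le k$. If there is none, $k$ is bounded and (1) suffices. Otherwise $d\le\sqrt{\log k}$ and $K\ge k/2^{O(d)}$. Taking $r=\lfloor n/(K2^{c_0d})\rfloor\ge1$ gives $rK^2\ge nK/2^{c_0d+1}$, as required. ∎

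## 5. DFA for disjunction-free problems

In this section, we show that Theorem 4.2 is optimal. For each rule, we summarize a prefix by a short signature that determines which continuations satisfy the rule.

Fix a rule $\mathcal R$ with at most $k$ ambiguous names, and let $n_{\mathcal R}$ be its number of names and atoms.

### 5.1. Partial witnesses

Let $\lambda$ be a nonempty word encoding a plan. We shift time so that $\lambda$ occupies negative times and any continuation $\mu$ starts at time 0. The last token of each timeline of $\lambda$ is *open*, and the others are *closed*.

The *candidates* for a name $a[x=v]$ form a chain. In increasing order, they are:

- the closed tokens of $x$ with value $v$;
- the open token of $x$, if it has value $v$, with its end set to $\infty$;
- a *future* candidate, with both endpoints equal to $\infty$.

A *partial witness* $g$ assigns a candidate to each name so that all atoms hold, where $\infty<\infty$ counts as true. It then satisfies $\hat{\mathcal C}$ as well. We write $\operatorname{pend}(g)$ for the set of terms that $g$ makes infinite. A witness $f$ in $\lambda\mu$ gives a partial witness $\bar f$, by replacing nonnegative times with $\infty$.

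Both endpoints are nondecreasing along each chain. So an atom with a term of $a$ on its left and a term of $b$ on its right is equivalent to
$$g(b)\ge\varphi(g(a))\tag{2}$$
for a monotone map $\varphi$. Here $\varphi(\tau)$ is the least candidate that satisfies the atom against $\tau$; the future candidate always does.

It follows that partial witnesses are closed under pointwise minimum and maximum. Above any assignment there is a least partial witness. It is computed in polynomial time by raising candidates until all constraints (2) hold.

### 5.2. Signatures

Let $\tau_1<\dots<\tau_m$ be the candidates for the trigger. For a triggerless rule, put $m=1$, count every partial witness as one for $\tau_1$, and ignore what is said about $a_0$ below.

If some $\tau_j$ has no partial witness, then $\tau_j$ is an actual token and no extension of $\lambda$ satisfies $\mathcal R$. In this case, the signature of $\lambda$ is $\bot$. Otherwise, we define:

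- $g_j$, the least partial witness for $\tau_j$, and $B_j=\operatorname{pend}(g_j)$;
- $F_j$, the set of ambiguous names that are future in some partial witness for $\tau_j$;
- for each ambiguous $a$, the least partial witness $g^a$ in which $a$ is future, with any trigger, and $J(a)=\operatorname{pend}(g^a)$.

Taking the minimum of $g_j$ and $g_{j+1}$ shows that $B_j\subseteq B_{j+1}$. Taking maxima with $g_{j+1}$ shows that $F_j\subseteq F_{j+1}$.

Call $j$ *relevant* if $j\ge m-2$ or $F_j\ne F_{j+1}$. At most $k+3$ indices are relevant. The *signature* of $\lambda$ consists of the function $J$ and the set of pairs $(B_j,F_j)$ with $j$ relevant.

**Lemma 5.1.** Suppose that $\lambda$ and $\lambda'$ have the same signature and the same values of open tokens. If $\lambda\mu$ encodes a plan satisfying $\mathcal R$, then so does $\lambda'\mu$.

*Proof.* The word $\lambda'\mu$ encodes a plan, with the same events as $\lambda\mu$ at nonnegative times. Primes refer to $\lambda'$. Let $\tau$ be a trigger token of $\lambda'\mu$, with candidate $\tau'_p$. We build a witness for $\tau$ from a partial witness for $\lambda'$ and a witness in $\lambda\mu$.

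*Choosing the two parts.* Let $p^*\ge p$ be the least relevant index. Choose $j$ with $(B_j,F_j)=(B'_{p^*},F'_{p^*})$. Then $B'_p\subseteq B_j$ and $F'_p=F_j$. Moreover, $\tau_j$ and $\tau'_{p^*}$ have the same status: closed, open, or future.

Choose a trigger token of $\lambda\mu$ with candidate $\tau_j$. If $\tau_j$ is future, then $p=p^*=m'$, and we choose $\tau$ itself. Let $f$ be a witness for this token, and let $Y$ be the set of ambiguous names that are future in $\bar f$. Thus $Y\subseteq F_j=F'_p$.

Let $g$ be the pointwise maximum of $g'_p$ and the $(g^a)'$ with $a\in Y$. Each $(g^a)'$ lies below some partial witness for $\tau'_p$, so $g$ is a partial witness for $\tau'_p$. Also,
$$\operatorname{pend}(g)\subseteq B_j\cup\bigcup_{a\in Y}J(a)\subseteq\operatorname{pend}(\bar f).\tag{3}$$

*Open names.* Let $a$ be open in $g$. By (3), it is open or future in $\bar f$. We claim that it is open in $\bar f$ whenever it is ambiguous, anchored, or the trigger.

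If $a$ is ambiguous, this holds because the names in $Y$ are future in $g$. In the other two cases, $\mathsf s(a)$ equals a fixed endpoint $t$ of $a_0$ in every partial witness, and $g(t)$ is finite.

If $p<p^*$, then $p\le m'-3$, so $\tau'_{p+1}$ is closed. Then $g'_{p+1}$ gives $a$ a finite start later than that of the open token, which is impossible. So $p=p^*$. Hence $\bar f(t)$ is finite, and $a$ is open in $\bar f$.

*The new witness.* Define $f'(a)$ as follows.

- If $a$ is closed in $g$, take $g(a)$.
- If $a$ is open in $g$, and is either open in $\bar f$ or right-free, take the token of $\lambda'\mu$ that continues the open one.
- Otherwise $a$ is future in $\bar f$. Take $f(a)$, which is also a token of $\lambda'\mu$.

Then $f'(a_0)=\tau$, and the claim gives two properties.

1. If $t\in\operatorname{pend}(g)$, then $0\le f'(t)\le f(t)$. Moreover $f'(t)=f(t)$, unless $t=\mathsf e(a)$ for a right-free name $a$ that is open in $g$.
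2. If $t\notin\operatorname{pend}(g)$, then $f'(t)\ge g(t)$. Moreover $f'(t)=g(t)$, unless $t=\mathsf s(a)$ for a left-free name $a$ that is open in $g$.

We check each atom $t\lhd t'$ of $\hat{\mathcal C}$, where $\lhd$ is $\le$ or $<$. Since $f$ satisfies the atom, we may assume $t\ne t'$.

First let $t\in\operatorname{pend}(g)$, so that $t'\in\operatorname{pend}(g)$ too. Suppose that $t'=\mathsf e(a)$ with $a$ right-free and open in $g$. Then $t\ne\mathsf s(a)$, so $t\le\mathsf s(a)$ belongs to $\hat{\mathcal C}$. This contradicts the finiteness of $g(\mathsf s(a))$. Property 1 therefore gives $f'(t)\le f(t)\lhd f(t')=f'(t')$.

Next let $f'(t)=g(t)<0$. If $t'\in\operatorname{pend}(g)$, then $f'(t')\ge0$. Otherwise $f'(t)=g(t)\lhd g(t')\le f'(t')$.

Finally let $t=\mathsf s(a)$, with $a$ left-free and open in $g$. The atom holds if $t'=\mathsf e(a)$. Otherwise $\mathsf e(a)\le t'$ belongs to $\hat{\mathcal C}$, and the first case gives $f'(t)<f'(\mathsf e(a))\le f'(t')$. ∎

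### 5.3. Size of the automaton

Writing down $J$ takes $O(n_{\mathcal R}k)$ bits. The next lemma, proved in Appendix A, shows that fewer bits suffice.

**Lemma 5.2.** As $\lambda$ varies, $J$ takes at most $2^{O(n_{\mathcal R}\rho(k))}$ values.

**Theorem 5.3.** Let $P$ be a qualitative disjunction-free problem of size $n$, with at most $k$ ambiguous names per rule. Then $\mathcal L(P)$ has a DFA with $2^{O(n\rho(k))}$ states, computable in time $2^{O(n\rho(k))}$.

*Proof.* The relevant pairs of a rule form a chain of at most $k+3$ subsets of its terms and names. Such a chain is determined by the index at which each element first appears, if any. This gives at most $(k+4)^{3n_{\mathcal R}}$ possibilities. By Lemma 5.2, the rule has $2^{O(n_{\mathcal R}\rho(k))}$ signatures.

Describe a nonempty plan by its open values and its signatures for all rules. There are $2^{O(n\rho(k))}$ descriptions. By Lemma 5.1, words with the same description have the same continuations into $\mathcal L(P)$.

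Explore words breadth-first from the empty word, keeping one representative per description. On a letter $\sigma$, move from the representative $\lambda$ to the representative of the description of $\lambda\sigma$. Accept at the representatives that are solutions. By induction, every plan leads to a representative with the same open values and the same continuations.

Descriptions are computable in polynomial time, and so is membership in $\mathcal L(P)$, by the same raising procedure on actual tokens. At most $\prod_x(|V_x|+1)\le2^n$ letters extend a given plan. All other letters lead by default to a rejecting sink. The time bound follows. ∎

Together with (1) and Theorems 4.2 and 4.4, this proves the table in Section 1.

## 6. Lower bounds for strategy synthesis

We consider the timeline-based games of [GMO+20] with controllable durations and no domain rules, played on the word encoding.

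A *game* is a problem $P$ whose variables are divided between Charlie and Eve. Each round produces one letter. In round 0 every variable starts a token, and in later rounds Charlie selects the variables that do. He chooses the new values of his variables, and then Eve chooses those of hers, subject to the transition functions. Charlie wins if, after some round, the word is in $\mathcal L(P)$. A *controller* is a finite machine whose state determines Charlie's move and is updated on Eve's reply.

Solving the reachability game on the DFA of Theorem 5.3 takes time $2^{O(n\rho(k))}$. When Charlie wins, it yields a controller of that size. For eager games, both bounds are $2^{O(n)}$. We now show what a single non-eager rule can cost.

### 6.1. From circuits to eager rules

A *protocol* for a network $N$ is a sequential Boolean circuit with binary gates and with registers initialized to 0. It has two input wires and an output wire $o_\gamma$ for each signal. At each step Eve supplies a bit, then Charlie supplies a bit, and the circuit emits a set of signals. Charlie wins the protocol if, at some step, the emitted sequence is a solution of $P_N$. Note that inserting empty sets in a sequence does not affect $\mathcal R_N$.

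**Lemma 6.1.** From a network and a protocol one can build, in polynomial time, a game of linear size that Charlie wins if and only if he wins the protocol. All its rules except $\mathcal R_N$ are eager.

*Proof.* Eve owns one variable $\mathit{env}$, with values 0 and 1. Charlie owns the variables of $P_N$ and the following ones:

- a clock, with values $\mathit{off},\mathit{on}$;
- a variable per wire, with values $\mathit{off},0,1$;
- a variable per gate and per register, with values in $\{\mathit{off}\}\cup\{0,1\}^2$.

No transition enters $\mathit{off}$. A register may pass from $\mathit{off}$ to $(0,\cdot)$ and from $(\cdot,\beta)$ to $(\beta,\cdot)$. The other variables have no further restriction.

Write $(x,v)\Rightarrow(y,v')$ for the rule
$$a[x=v]\to\exists b[y=v'].\ \mathsf s(a)=\mathsf s(b)\wedge\mathsf e(a)=\mathsf e(b).$$
Besides $\mathcal R_N$, the game has four groups of rules.

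1. For each wire, gate, or register $x$: $(x,\mathit{off})\Rightarrow(\mathit{clock},\mathit{off})$, and $(x,v)\Rightarrow(\mathit{clock},\mathit{on})$ for $v\ne\mathit{off}$.
2. Through rules $\Rightarrow$, a gate value $(\beta,\beta')$ imposes $\beta,\beta'$ on its input wires and the result on its output wire. A register value $(\beta,\beta')$ imposes $\beta$ on its output wire and $\beta'$ on its input wire.
3. Each token of $o_\gamma$ with value 1 starts together with a token of $x_\gamma$ with value $\mathit{on}$, and conversely.
4. For Eve's input wire $\eta$ and each bit $\beta$: $a[\eta=\beta]\to\exists b[\mathit{env}=\beta].\ \mathsf e(b)=\mathsf s(a)$.

The existential name is anchored in groups 1–3 and left-free in group 4. So these rules are eager.

Consider a solution. By group 4, $\eta$ starts with $\mathit{off}$. By group 1, so do the clock and all circuit variables, and they have the same token boundaries. Call the remaining clock tokens *steps*. By group 2, the steps describe a run of the circuit. By group 3, the signals fire exactly as this run prescribes. By group 4, Eve's bit at a step is the value of the token of $\mathit{env}$ that has just ended.

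Suppose that Charlie wins the protocol. In the game, he starts his variables at $\mathit{off}$. He then performs one step per round, restarting $\mathit{env}$ each time. He knows Eve's bit from the previous round, so he can evaluate the circuit. This strategy wins.

Conversely, Eve can follow any protocol strategy in the game. She gives each new token of $\mathit{env}$ the bit prescribed after the steps begun so far, including the current round. In a solution, the token read at step $j+1$ starts no earlier than step $j$, so the run agrees with her strategy. Reachability games are determined. Thus, if Charlie does not win the protocol, Eve prevents every solution. ∎

### 6.2. Memory and time

The protocols below have $O(d^2)$ registers and $K2^{O(d)}$ outputs, where $K=2^{d^2}$. Apart from one table lookup, each output and each register update is computed by a circuit of size polynomial in $d$. Only counters and the arithmetic defining the paths $\pi_j$ are needed. To *query* a path is to emit the query for its endpoints and then remain silent.

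**Theorem 6.2.** For all sufficiently large $n$, there is a disjunction-free game of size at most $n$, with one non-eager rule, that Charlie wins and in which every winning controller has at least $2^{n^2/2^{O(\sqrt{\log n})}}$ states.

*Proof.* Use the network $N_d$. The protocol emits $\alpha$ and fires all inputs. For $j=1,\dots,K^2/2$, it reads a bit $\beta_j$ from Eve and writes $\pi_{2j-\beta_j}$. It then reads an index $j$ from Eve and a bit $\beta$ from Charlie, and queries $\pi_{2j-\beta}$. Each read takes place at a fixed step. By Lemma 3.2 and Proposition 4.3, the result is a solution exactly when $\beta=\beta_j$. So Charlie wins the game of Lemma 6.1.

Fix a winning controller. For each bit string played by Eve, consider the state in which the controller begins the last writing step. Suppose that two strings give the same state, and let Eve name an index $j$ at which they differ. From that round on, her replies depend only on $j$ and on the number of steps taken. The two plays therefore continue identically. Charlie supplies the same bit in both, so one of them never produces a solution.

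Hence there are at least $2^{K^2/2}$ states. The game has size $2^{d^2+O(d)}$, and we take the largest $d$ for which this is at most $n$. ∎

For the running time, we use two classical results. By the time hierarchy theorem [HS65], some language $L$ is decidable in time $2^{O(m^2)}$ but not in time $O(2^{m^2})$, on inputs of length $m$. By [CKS81], every language decidable in time $2^{O(m^2)}$ is accepted by an alternating Turing machine in space $O(m^2)$.

**Theorem 6.3.** There is a constant $c$ such that no deterministic algorithm decides the winner of disjunction-free games of size $n$ in time $O\bigl(2^{n^2/2^{c\sqrt{\log n}}}\bigr)$. This holds even if all rules are eager except one, which is triggerless.

*Proof.* Fix a one-tape alternating machine for $L$, with tape alphabet $\Delta$ and two choices at each move. By tape compression, assume that it uses $m^2$ cells. Given an input of length $m$, choose the least $d$ with $K\ge|\Delta|m$.

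The network consists of two disjoint copies of $N_d$. Number the symbols $1,\dots,|\Delta|$, and let the path with index $(p-1)|\Delta|+\delta$ stand for "cell $p$ holds $\delta$". To *store* a tape in a copy, the protocol fires the inputs of that copy and writes the $m^2$ corresponding paths in order. Feasibility ignores everything before the last firing of an input. So, by Lemma 3.2 and Proposition 4.3, a query on a fully stored copy produces a solution exactly when its statement is true of the tape last stored there.

The protocol emits $\alpha$ and stores the initial tape in one copy, which becomes *current*. It keeps the state and head position of the machine in registers. To *read* a cell, it asks Charlie for the symbol and lets Eve accept or challenge. On a challenge, it queries the corresponding path in the current copy.

A move of the machine is simulated in three stages.

1. Read the scanned cell.
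2. Let Charlie choose the transition in an existential state, and Eve in a universal one.
3. Read all cells in order, while storing the updated tape in the other copy. That copy then becomes current.

In an accepting state, the protocol emits $\{\mathit{stop}\}$, which produces a solution by Lemma 3.2. In a rejecting state, it remains silent.

If the machine accepts, Charlie answers truthfully and follows an accepting strategy. He wins at a challenge or at an accepting state. If the machine does not accept, Eve follows a strategy that avoids acceptance and challenges exactly the first false answer. No solution is then produced.

The input enters the circuit through a table of size $O(m\log m)$. Lemma 6.1 thus gives, in polynomial time, a game of size at most $m2^{c_1\sqrt{\log m}}$ that Charlie wins exactly when the input is in $L$. Here $c_1$ is a constant.

Put $c=2c_1+1$. The function $n^2/2^{c\sqrt{\log n}}$ is eventually increasing, and at $n=m2^{c_1\sqrt{\log m}}$ it is at most $m^2/2^{\sqrt{\log m}}$. An algorithm as in the statement would decide $L$ in time $2^{o(m^2)}$, a contradiction. ∎

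## 7. Conclusions

We have quantified the role of ambiguous tokens in qualitative disjunction-free planning. Eager problems have automata of worst-case size $2^{\Theta(n)}$. Allowing $k$ ambiguous tokens per rule multiplies the exponent by $k^{1-o(1)}$, and by exactly $\Theta(k\log\log k/\log k)$ when $4\le k\le\operatorname{polylog}n$. With no bound on $k$, the exponent is $n^{2-o(1)}$ for automata, and also for controllers and solving time in the games of Section 6.

Two questions remain open. For unrestricted $k$, our bounds on the exponent, $n^2/2^{O(\sqrt{\log n})}$ and $O(n^2\log\log n/\log n)$, differ by a factor $n^{o(1)}$. For polylogarithmic $k$, we have proved the exact bound for automata only, and we do not know whether controllers must be equally large.

## Appendix A. Proof of Lemma 5.2

Since $\rho$ is nondecreasing, we may assume that $\mathcal R$ has exactly $k$ ambiguous names. We may also assume $k\ge2^{24}$, as otherwise the trivial bound $2^{2n_{\mathcal R}k}$ suffices.

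### A.1. Reduction to a graph of bounded degree

Replace each name $a$ by a directed cycle. It has one vertex for $\mathsf s(a)$, one for $\mathsf e(a)$, and one more for each occurrence of $a$ in an atom. For each atom, add an arc from its left occurrence to its right occurrence. This graph depends only on $\mathcal R$. It has $\nu=2n_{\mathcal R}$ vertices, each with at most three neighbors. Distances will ignore orientation, so a ball of radius $l$ has at most $4^l$ vertices.

Given $\lambda$, attach the chain of candidates for $a$ to every vertex of its cycle. Label cycle arcs with the identity, and atom arcs with the maps $\varphi$ of (2). A directed walk *carries* a candidate by applying these maps in turn.

Each vertex $z$ gets a threshold. At the vertex of a term, it is the least candidate that makes the term infinite. Elsewhere it is the future candidate. A walk with a given initial candidate *activates* its last vertex if the candidate carried there is at least the threshold. Let $X(a)$ be the set of vertices activated by walks that start at $\mathsf s(a)$ with the future candidate.

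Consider these walks together with all walks that start anywhere with a least candidate. Assign to each name the largest candidate that they carry to its cycle. This assignment satisfies (2), since walks can be extended. It also lies below every partial witness in which $a$ is future. Hence it equals $g^a$.

Thus $J(a)$ is the union of the terms in $X(a)$ with a set of terms that does not depend on $a$. The latter set has at most $2^\nu$ values. It remains to count the tuples $(X(a))_a$.

### A.2. Counting the activated sets

Put $l=\lfloor(\log k)/12\rfloor\ge2$. We first record a table of local information.

Let $y,z$ be vertices at distance exactly $l$. Consider the pairs $(\beta,W)$ such that $W$ is a walk from $y$ to $z$, stays within distance $l$ of $z$, and activates $z$ when started with $\beta$. If there is no such pair, put $R_{yz}=\emptyset$.

Otherwise fix such a pair $(\beta_{yz},W_{yz})$ with least $\beta$. Let $R_{yz}$ be the set of vertices within distance $2l$ of $z$ that are activated by some walk starting at $y$ with $\beta_{yz}$. In this case $z\in R_{yz}$.

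The number of possible tables $(R_{yz})$ is at most
$$2^{\nu\,4^l\,4^{2l}}\le2^{\nu\sqrt k}.$$

Fix a table and an ambiguous name $a$. Call a vertex *far* if its distance from $\mathsf s(a)$ is at least $l$. Let $\mathcal F_a$ be the family of vertex sets $X$ such that, for every far $z\in X$, there is $y$ with $z\in R_{yz}\subseteq X$. This family depends only on the table and on $a$.

**Claim 1.** For every $\lambda$ with this table, $X(a)\in\mathcal F_a$.

*Proof.* Take a walk from $\mathsf s(a)$ that activates a far vertex $z$. Let $y$ be its last vertex at distance at least $l$ from $z$. This distance is exactly $l$, and the rest of the walk stays within distance $l$ of $z$. So the candidate carried to $y$ is at least $\beta_{yz}$. By monotonicity, $R_{yz}\subseteq X(a)$. ∎

A set $Z$ is *shattered* by $\mathcal F_a$ if every subset of $Z$ has the form $X\cap Z$ with $X\in\mathcal F_a$.

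**Claim 2.** Every shattered set has at most $2\nu/l$ elements.

*Proof.* Let $Z$ be shattered. For each far $z\in Z$, some $X\in\mathcal F_a$ has $X\cap Z=\{z\}$. Hence there is $y(z)$ with $R_{y(z)z}\cap Z=\{z\}$.

Fix a $\lambda$ that produces the table, and start each walk $W_{y(z)z}$ with $\beta_{y(z)z}$. Suppose that the walks for $z\ne z'$ share a vertex. Then $z$ and $z'$ are within distance $2l$. The two candidates carried to the shared vertex are comparable; say that the walk for $z$ carries one at least as large. Following that walk up to the shared vertex, and the other walk afterwards, activates $z'$. So $z'\in R_{y(z)z}$, a contradiction.

The walks are therefore vertex-disjoint, and each visits more than $l$ distinct vertices. At most $4^l$ vertices are not far. Since $l4^l\le k\le\nu$, we get $|Z|\le\nu/l+4^l\le2\nu/l$. ∎

The Sauer–Shelah lemma [Sau72, She72] bounds a family of subsets of a $\nu$-element set that shatters no set larger than $b$, where $1\le b\le\nu$. Such a family has at most $\sum_{i\le b}\binom\nu i\le(e\nu/b)^b$ members. Thus $|\mathcal F_a|\le(el/2)^{2\nu/l}$.

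Choosing the table, and then the $k$ sets $X(a)$, gives at most
$$2^{\nu\sqrt k}\,(el/2)^{2\nu k/l}=2^{O(\nu k\log\log k/\log k)}$$
possibilities. This proves Lemma 5.2. ∎
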